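\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\miss}{\mathrm{miss}}

\title{The price of backoff-completeness in weighted finite automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted finite automata (WFA) with failure transitions represent probabilistic models over large alphabets compactly. The approximation method of Suresh, Roark, Riley and Schogol requires its target to be \emph{backoff-complete}: a symbol that has a transition at a state must also have one at the state to which it fails. We ask how many transitions this requirement costs. We determine the worst case up to a constant factor, as a function of the alphabet size $\sigma$, the failure depth, the string length and the permitted Kullback-Leibler divergence (up to one nat). Exact conversion of a deterministic WFA with failure transitions multiplies its size by $\Theta(\log\sigma)$. For short strings, permitting a constant divergence lowers this only to $\Theta(\log\sigma/\log\log\sigma)$. If the size may grow only by a large constant factor $C$, the perplexity of a bigram source grows by a factor $\sigma^{\Theta(1/C)}$ in the worst case. The lower bounds hold for every choice of target states and failure transitions. The exact construction does not depend on the weights, so it turns any topology into a backoff-complete one that is at least as expressive.
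\end{abstract}

\section{Introduction}

A probabilistic model over an alphabet $\Sigma$ predicts each symbol of a string from the symbols before it. In a deterministic \emph{weighted finite automaton} (WFA) those symbols are summarized by a state $q$. With \emph{failure transitions}, the state stores weights for only a subset $L[q]\subseteq\Sigma$ and leaves the other symbols to a state $q^+$:
\[
p(x|q)=\begin{cases} w(q,x), & x\in L[q],\\ \alpha(q)\,p(x|q^+), & \text{otherwise.}\end{cases}
\]
Suresh et al.\ \cite{suresh} give a method for weighting such an automaton so that it is close to a source model in Kullback-Leibler (KL) divergence. Their target must be \emph{backoff-complete}, which essentially means that $L[q]\subseteq L[q^+]$ at every state. This property splits their objective into one problem per state, and the usual $n$-gram topologies have it. Failure transitions are used for compactness, however, so it is natural to ask how much compactness is given up by requiring it.

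The obvious way to make an automaton backoff-complete is to copy each symbol to every state on its failure path. This can be expensive. Let $\sigma=|\Sigma|$, and consider states $1,\ldots,\sigma$, where state $i$ stores only symbol $i$ and fails to state $i-1$. There are fewer than $2\sigma$ transitions before copying and about $\sigma^2/2$ afterwards. But the target need not keep the failure transitions of the source, or even its states, and it need only be close to the source. We ask for the cost when all of these freedoms are used.

Suppose that the failure paths of the source have length at most $k$, that its strings have root-mean-square length at most $\ell$, and that a divergence of $\varepsilon\le1$ is permitted. Theorem~\ref{thm:main} shows that the worst-case growth in the number of transitions is
\[
\Theta\Big(\min\Big\{k,\ \frac{\log\sigma}{\log(2+\log\sigma/\log\gamma)}\Big\}\Big),
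\qquad \gamma=2+\min\{k,\ell/\varepsilon\}.
\]
In particular, it does not depend on the number of states. Table~\ref{tab} lists three special cases. Theorem~\ref{thm:ppl} treats larger divergences for bigram sources. With $C$ times as many transitions as the source, the best backoff-complete automaton has, in the worst case, $\sigma^{\Theta(1/C)}$ times its perplexity.

\begin{table}[ht]
\centering
\caption{Worst-case growth in size, up to constant factors.}\label{tab}
\vskip .1in
\begin{tabular}{llc}
Failure depth $k$ & Accuracy & Growth\\\hline
unrestricted & exact & $\log\sigma$\\
unrestricted & $\varepsilon>0$ and $\ell$ constant & $\log\sigma/\log\log\sigma$\\
at most $\log\sigma/\log\log\sigma$ & any $0\le\varepsilon\le1$ & $k$ (copying is optimal)
\end{tabular}
\end{table}

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:theory} formulates the problem and proves the lower bound. Section~\ref{sec:algo} gives the exact and approximate constructions. Section~\ref{sec:tight} combines these into the two theorems, and Section~\ref{sec:sum} discusses what remains open.

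\section{Related work}\label{sec:rel}

We first review the unweighted case. Failure transitions come from string matching \cite{ac}. Kumar et al.\ \cite{kumar} use them to compress deterministic automata, choosing them from a spanning tree on the states. The hardness and approximability of optimal compression are studied in \cite{bjorklund,bille26}. Bille et al.\ \cite{bille15} show that the subsequence automaton of a string of length $n$ can be given size $O(n\rho\log_\rho\sigma)$ and failure depth $O(\log_\rho\sigma)$ for $1<\rho\le\sigma$. Their hierarchy of levels is the closest earlier automaton construction to ours. It applies to one family of languages and does not aim at nested label sets.

In the weighted case, failure transitions implement backoff language models \cite{katz,amr}, which are commonly reduced in size by entropy pruning \cite{stolcke}. General algorithms for these automata are given in \cite{ar,svete}. Suresh et al.\ \cite{suresh} assume backoff-completeness and do not study its cost.

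We borrow three tools. The first is the segment tree \cite{deberg}, from which the plain $O(\log\sigma)$ bound follows with little work. The second is the observation of Fraigniaud and Korman \cite{fk} that a shallow tree can be represented by nested intervals with coarsely rounded endpoints. The third is weight pushing \cite{mohri}. On the side of lower bounds, Dinitz et al.\ \cite{des} determine the tradeoff between the depth and the weight of a tree spanning points on a line. Our sliding windows play the role of such a line, though our proof is different.

Our results differ from this work in three ways. First, we constrain the nesting of the label sets and leave the depth of the target free. Second, we allow approximation of the distribution, which changes the answer. Third, our lower bounds apply to all backoff-complete targets and match the constructions. We know of no earlier superconstant lower bound for this problem.

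\section{Theoretical analysis}\label{sec:theory}

\subsection{Probabilistic automata with failure transitions}

Let $\Sigma$ be an alphabet of $\sigma\ge2$ symbols, including the end symbol $\$$. A deterministic $\varphi$-WFA has an initial state and a final state. The final state has no outgoing transitions and is entered by exactly the transitions labeled $\$$. From now on \emph{state} means non-final state. A state $q$ has one transition for each symbol of a set $L[q]\subseteq\Sigma$, and we say that it \emph{lists} these symbols. It may also have one failure transition, to its \emph{parent} $q^+$. Weights are non-negative. Failure transitions form no cycles, so they define a forest. Each state counts among its own ancestors and descendants. The \emph{depth} is the largest number of transitions on a failure path, and the size $|A|$ is the number of transitions, including failure transitions.

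A state $q$ \emph{reads} $x$ with the $x$-transition of its nearest ancestor that lists $x$. The weight $p_A(x|q)$ is the weight of that transition times the failure weights on the way, and is $0$ if there is no such ancestor. We call $A$ an \emph{automaton} if every $p_A(\cdot|q)$ is a probability distribution. An automaton has at most $|A|$ states. It is a \emph{bigram} automaton if the destination of each symbol transition depends only on its label.

We call a $\varphi$-WFA \emph{nested} if $L[q]\subseteq L[q^+]$ whenever $q$ has a parent. Following \cite{suresh}, it is \emph{backoff-complete} if, in addition, the inclusion is strict whenever $q^+$ is a root.

A \emph{source} is an automaton that emits $\$$ with probability one. Let $w$ be the random string it generates. We measure KL divergence in nats and write $\log$ for $\log_2$. The chain rule reads
\begin{equation}\label{eq:chain}
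D(p_A\|p_B)=\sum_{y}p_A(y)\,D\big(p_A(\cdot|y)\,\|\,p_B(\cdot|y)\big),
\end{equation}
where $y$ ranges over the prefixes without $\$$ and $p_A(y)$ is the prefix probability. The \emph{perplexity ratio} of $B$ is $\exp(D(p_A\|p_B)/\EE|w|)$. This is the per-symbol perplexity of $B$ on strings from $A$, divided by that of $A$.

The \emph{price of backoff-completeness} is
\[
\Pi(\sigma,k,\ell,\varepsilon)=\sup_A\ \min_B\ |B|/|A|.
\]
Here $A$ ranges over the sources with at most $\sigma$ symbols, depth at most $k$ and $\EE|w|^2\le\ell^2$. The target $B$ ranges over the backoff-complete automata with $D(p_A\|p_B)\le\varepsilon$. Our bounds are expressed through
\[
\Lambda(\sigma,g)=\frac{\log\sigma}{\log(2+\log\sigma/\log g)},\qquad 2\le g\le\infty .
\]
This function is non-decreasing in both arguments. It is $\Theta(\log\sigma)$ for $g\ge\sigma$ and $\Theta(\log\sigma/\log\log\sigma)$ for $g\le(\log\sigma)^{O(1)}$. Treating the cases $g\ge\log\sigma$ and $g<\log\sigma$ separately gives
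\begin{equation}\label{eq:stable}
\Lambda\big(\sigma,(g\log\sigma)^{O(1)}\big)=O(\Lambda(\sigma,g)).
\end{equation}

\subsection{Unnormalized weights}

It is convenient to postpone normalization. A \emph{draft} is a deterministic $\varphi$-WFA in which every failure weight is $1$ and every root lists some symbol. Let $Z(q)$ be the sum of the weights with which $q$ reads the symbols in a draft. The next lemma is a local form of weight pushing.

\begin{lemma}\label{lem:norm}
For every draft there is an automaton, of no greater size or depth, in which each state with $Z(q)>0$ reads each symbol with its draft destination and with its draft weight divided by $Z(q)$. The topology of this automaton depends only on that of the draft. It is backoff-complete if the draft is nested.
\end{lemma}
\begin{proof}
A failure transition from $q$ to a root with the same list as $q$ is never used. Delete such transitions until none is left. This makes a nested draft backoff-complete.

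If $Z(q)>0$, divide the symbol weights of $q$ by $Z(q)$ and give its failure transition the weight $Z(q^+)/Z(q)$. If $Z(q)=0$ and $L[q]\neq\emptyset$, use uniform weights on $L[q]$ and failure weight $0$. If $Z(q)=0$ and $L[q]=\emptyset$, use failure weight $1$.

Let $Z(q)>0$, and consider the failure path along which $q$ reads $x$. If $Z>0$ throughout the path, the factors telescope as required. Otherwise the draft weight of $x$ is $0$. The new weight is then also $0$, because the first state with $Z=0$ is entered with weight $0$.
\end{proof}

Conversely, every automaton $A$ comes from a draft. Delete its failure transitions of weight zero, which does not change $p_A$. Let $a_q$ be the product of the failure weights from $q$ to its root. For a symbol transition $e$ at a state $v$, let $b_e$ be its weight divided by $a_v$. Then
\begin{equation}\label{eq:ab}
p_A(x|q)=a_q\,b_e\qquad\text{whenever $q$ reads $x$ with $e$.}
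\end{equation}
The draft with weights $b_e$ has $Z(q)=1/a_q$.

\subsection{A family of hard sources}

Fix an even $J\ge2$, a power of two $\beta\ge2$, a granularity $g\in\{1,\beta\}$ and a number $0<\theta\le1/2$. Put $n=\beta^J$ and $\tau_j=\beta^j$. For an index $0\le t<n$ and a level $1\le j\le J$, let $s_j(t)$ be $t$ rounded down to a multiple of $\tau_j/g$. Define the \emph{window}
\[
W_j(t)=\{(j,i): s_j(t)\le i<s_j(t)+\tau_j\}.
\]
Each index $t$ also has $J$ \emph{private} symbols of its own. Let $p_t$ be the distribution that gives probability $1/(2J)$ to each private symbol of $t$, and $1/(2J\tau_j)$ to each symbol of $W_j(t)$, for every $j$.

From its initial state, the source $S=S(J,\beta,g,\theta)$ emits $\$$ with probability $\theta$. Otherwise it emits a symbol $\langle t\rangle$ with $t$ uniform, then emits a symbol from $p_t$, and returns to the initial state. This is a bigram model over at most $1+n+nJ+2nJ\le4nJ$ symbols. The number of rounds is geometric, so $\EE|w|=(2-\theta)/\theta$ and $\EE|w|^2\le(3/\theta)^2$.

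\begin{lemma}\label{lem:source}
The source $S$ has a bigram automaton of size at most $7nJ$ and depth at most $gJ$.
\end{lemma}
\begin{proof}
We describe a draft and apply Lemma~\ref{lem:norm}. Unless stated otherwise, a listed symbol has the probability given above as its weight. Create a state $[j,s]$ for each level $j$ and each multiple $s$ of $\tau_j/g$ in $[0,n)$.

If $\tau_j$ divides $s$, then $[j,s]$ lists $W_j(s)$ and fails to $[j+1,s_{j+1}(s)]$, or is a root if $j=J$. Otherwise it fails to $[j,s-\tau_j/g]$. In that case it lists the $\tau_j/g$ symbols that enter the window and, with weight zero, the $\tau_j/g$ symbols that leave it. The state reached by $\langle t\rangle$ lists the private symbols of $t$ and fails to $[1,s_1(t)]$. Since $\tau_j$ divides $\tau_{j+1}/g$, this state reads exactly $p_t$.

Each level has at most $3n$ symbol transitions and $n$ failure transitions, and contributes at most $g$ states to a failure path. The remaining states have $n(J+1)+n+1$ transitions.
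\end{proof}

The two kinds of symbols pull a backoff-complete target in opposite directions. A private symbol has to be listed along almost a whole failure path, which favors short paths. A single state can share out the windows of only a few scales efficiently, which favors long paths. The next lemma quantifies this.

\begin{lemma}\label{lem:lower}
Let $0<\eta\le1/2$ satisfy $\sqrt n\ge J/\eta$. If $g=1$, put $\kappa=\beta$. If $g=\beta$, put $\kappa=2$ and assume $\eta=1/2$. Every backoff-complete automaton $B$ with
\[
D(p_S\|p_B)\le\frac{\ln(1/\eta)}{64\,g\,\theta}
\qquad\text{satisfies}\qquad
\frac{|B|}{7nJ}\ge\frac{\log n}{1008\,\log(\kappa J/\eta)} .
\]
\end{lemma}
\begin{proof}
The prefixes that leave $S$ in its initial state have total probability $1/\theta$. By \eqref{eq:chain}, one such prefix $y$ has the following property. If $q_t$ is the state of $B$ after $y\langle t\rangle$, and $\pi_t=p_B(\cdot|q_t)$, then the average of $D_t=D(p_t\|\pi_t)$ over $t$ is at most $2\theta D(p_S\|p_B)$. Call $t$ \emph{good} if $D_t\le\ln(1/\eta)/(16g)$. By Markov's inequality, at least $n/2$ indices are good.

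For a state $u$ of $B$, let $m_u=|L[u]|$. Let $N_u$ be the number of good $t$ for which $q_t$ is a descendant of $u$.

\medskip\noindent\emph{Private symbols.} We first show that
\begin{equation}\label{eq:N}
N_u\le 2m_u/J+4/\eta .
\end{equation}
Call a private symbol $x$ of $t$ \emph{covered} if $\pi_t(x)\ge\eta/(2J)$. The divergence $D_t$ is the sum over all $x$ of the non-negative terms $p_t(x)\ln\frac{p_t(x)}{\pi_t(x)}-p_t(x)+\pi_t(x)$. The term of an uncovered private symbol is at least
\[
\frac{\ln(1/\eta)-1+\eta}{2J}\ge\frac{\ln(1/\eta)}{8J},
\]
where we used $\eta\le1/2$. So a good $t$ has at least $J/2$ covered symbols.

Let $q_t$ be a descendant of $u$. Because $B$ is nested, no state between $q_t$ and $u$ lists a symbol outside $L[u]$. Hence, on the complement of $L[u]$, the distribution $\pi_t$ is a multiple of $p_B(\cdot|u)$, with total mass at most $1$. A covered symbol of $t$ outside $L[u]$ therefore has probability at least $\eta/(2J)$ under $p_B(\cdot|u)$ conditioned on that complement. This conditional distribution does not depend on $t$, so there are at most $2J/\eta$ such symbols in total. Thus $N_uJ/2\le m_u+2J/\eta$, which is \eqref{eq:N}.

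\medskip\noindent\emph{Windows.} The \emph{class} $[x]$ of $x=(j,i)$ consists of the symbols $(j,i')$ with $i'\equiv i \pmod{\tau_j}$. A window of level $j$ contains one symbol from each of the $\tau_j$ classes of that level. Call $x$ \emph{prominent} at $u$ if $p_B(x|u)>\eta\,p_B([x]|u)$. Each class has fewer than $1/\eta$ prominent symbols. Let $\miss_j(u,t)$ be the number of symbols of $W_j(t)$ that are not prominent at $u$.

We assign \emph{radii} to each level $j>J/2$. If $g=1$, the only radius is $\tau_j$. If $g=\beta$, the radii are the powers of two from $\tau_j/\beta$ to $\tau_j/2$. Taken over all these levels, the radii form a geometric sequence with ratio $\kappa$ and with terms at least $\sqrt n$. Their number is $R=\log n/(2\log\kappa)\ge J/2$. For a radius $r$ of level $j$, define the score
\[
f_r(u,t)=\max\{0,\ 1-\miss_j(u,t)/r\}.
\]
If $u$ is a root, set $f_r(u^+,t)=0$. We claim that
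\begin{align}
\textstyle\sum_r f_r(q_t,t)&\ge R/2\qquad\text{for good $t$},\label{eq:f1}\\
f_r(u,t)-f_r(u^+,t)&\le m_u/r,\label{eq:f2}\\
\textstyle\sum_t f_r(u,t)&\le r/\eta.\label{eq:f3}
\end{align}

For \eqref{eq:f1}, the window symbols of $t$ lie in distinct classes, so the log-sum inequality gives
\[
D_t\ge\sum_j\sum_{x\in W_j(t)}p_t(x)\ln\frac{\pi_t([x])}{\pi_t(x)}
\ge\ln(1/\eta)\sum_j\frac{\miss_j(q_t,t)}{2J\tau_j}.
\]
For good $t$ it follows that $\sum_j\miss_j(q_t,t)/\tau_j\le J/(8g)$. The reciprocals of the radii of level $j$ sum to at most $2g/\tau_j$. Hence $\sum_r(1-f_r(q_t,t))\le J/4\le R/2$.

For \eqref{eq:f2}, suppose $u$ lists no symbol of some class. The weights of that class at $u$ are then a multiple of those at $u^+$, so a symbol of the class that is prominent at $u$ is also prominent at $u^+$. If $u$ is a root, the class has no prominent symbol. Thus $\miss_j(u,t)\ge\miss_j(u^+,t)-m_u$, where $\miss_j(u^+,t)$ is taken to be $\tau_j\ge r$ at a root.

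For \eqref{eq:f3}, first let $g=1$. At most $\tau_j/\eta$ symbols of level $j$ are prominent at $u$. Each lies in $W_j(t)$ for at most $\tau_j$ indices $t$, and contributes $1/\tau_j$ to the score of each. The sum is therefore at most $\tau_j/\eta=r/\eta$. Now let $g=\beta$, so that at most $\tau_j$ symbols of level $j$ are prominent. If $t$ and $t'$ both have positive scores, their windows share more than $\tau_j-2r\ge0$ symbols, so $|s_j(t)-s_j(t')|<2r$. Since $\tau_j/g$ divides $2r$, at most $2r=r/\eta$ indices have a positive score.

\medskip\noindent\emph{Summation.} Let $\Delta_r(u)$ be the sum of $f_r(u,t)-f_r(u^+,t)$ over the $N_u$ good indices below $u$. Telescoping along each failure path and using \eqref{eq:f1} gives
\begin{equation}\label{eq:total}
\sum_u\sum_r\Delta_r(u)\ge\frac{nR}{4}=\frac{n\log n}{8\log\kappa}.
\end{equation}
By \eqref{eq:f2}, a state with $m_u=0$ contributes nothing positive. For any other state put $\omega=2m_u/J$. Equations \eqref{eq:N}, \eqref{eq:f2} and \eqref{eq:f3} give
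\[
\Delta_r(u)\le\min\Big\{\frac r\eta,\ N_u,\ \frac{N_um_u}{r}\Big\}
\le\min\Big\{\frac r\eta,\ \omega,\ \frac{\omega m_u}{r}\Big\}+\frac{4m_u}{\eta r}.
\]
Summed over $r$, the last term is at most $8m_u/(\eta\sqrt n)\le4\omega$. In the minimum, the radii $r\le\eta\omega$ contribute at most $2\omega$, and so do the radii $r\ge m_u$. There are at most $1+\log(J/\eta)/\log\kappa$ radii in between, and each contributes at most $\omega$. Therefore
\[
\sum_r\Delta_r(u)\le\omega\Big(9+\frac{\log(J/\eta)}{\log\kappa}\Big)\le\frac{18\,m_u\log(\kappa J/\eta)}{J\log\kappa}.
\]
Since $\sum_um_u\le|B|$, comparison with \eqref{eq:total} gives $|B|\ge nJ\log n/(144\log(\kappa J/\eta))$.
\end{proof}

\section{Algorithms}\label{sec:algo}

Each of our constructions has two steps: (1) place the states of the source on a line, so that each transition is used on an interval, and (2) turn these intervals into a nested draft. The second step is common to all of them and is described first. We may assume that every symbol labels a transition of the source $A$, so that $\sigma\le|A|$.

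\subsection{Automata from intervals}

Fix a power of two $\rho\ge2$ and an integer $h\ge1$. A \emph{block} is an integer interval $[i\rho^j,(i+1)\rho^j)$ with $0\le j\le h$. Blocks form a forest under inclusion, and we call those with $j=h$ \emph{top blocks}.

A \emph{value} is a pair consisting of a weight and a destination. An \emph{$x$-mark} is a non-empty integer interval together with a value for the symbol $x$. We require the intervals of the $x$-marks to be distinct, and any two of them to be disjoint or one inside the other. An interval $[s,s')$ is \emph{$g$-round} if, for some power of two $d\ge1$, both $s$ and $s'$ are multiples of $d$ and $s'-s\le gd$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{center}Algorithm \textsc{Block-Backoff}\end{center}
\textbf{Input:} finitely many marks, a default value for each symbol, and states $q$ with points $z_q$.

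\smallskip
\textbf{Root:} Create a root that lists every symbol with its default value.

\smallskip
\textbf{Blocks:} A top block lists $x$ if some $x$-mark meets it. Any other block lists $x$ if some $x$-mark meets it and does not contain its parent. The value listed is that of the smallest $x$-mark containing the whole block, or the default if there is none. Discard the blocks that list nothing.

\smallskip
\textbf{Failure transitions:} Top blocks fail to the root, and other blocks to their parents. Each state $q$ lists nothing and fails to the smallest remaining block containing $z_q$, or to the root if there is none.
\end{minipage}}
\caption{The \textsc{Block-Backoff} construction.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:block}
The draft built in Figure~\ref{fig:alg} is nested. In it, $q$ reads $x$ with the value of the smallest $x$-mark containing $z_q$, or with the default if there is none. A $g$-round mark causes at most
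\begin{equation}\label{eq:cost}
2h+2\rho\min\{h,\ 2+\log g/\log\rho\}
\end{equation}
blocks other than top blocks to list its symbol. A mark whose interval is a block causes at most $h+1$ blocks in total to do so.
\end{lemma}
\begin{proof}
Suppose a mark meets a block and does not contain its parent $v$. Then it meets $v$ and does not contain the parent of $v$, if there is one. So the draft is nested.

If no block containing $z_q$ lists $x$, then no $x$-mark contains $z_q$ and the default is read. Otherwise let $u$ be the smallest such block. Every $x$-mark containing $z_q$ contains $u$, since otherwise the child of $u$ containing $z_q$ would list $x$. So $u$ lists the required value.

Let $I$ be $g$-round with unit $d$. Among the blocks of any one length, at most two meet $I$ without lying inside it. Hence, for each $j<h$, the mark causes at most $2\rho$ blocks of length $\rho^j$ to list its symbol. It causes at most two if $\rho^j\ge gd$, and none if $\rho^{j+1}\le d$. At most $2+\log g/\log\rho$ values of $j$ remain, which gives \eqref{eq:cost}. Finally, a mark whose interval is a block affects only that block and its ancestors.
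\end{proof}

Suppose top blocks must have length at least $U$, where $2\le U\le\sigma^{O(1)}$. Our \emph{standard parameters} are as follows. Put $\xi=\log\sigma/\log g$, let $\rho$ be the largest power of two at most $\max\{2,\sqrt\xi\}$, and let $h=\lceil\log U/\log\rho\rceil$. Then $\log\rho=\Theta(\log(2+\xi))$, so $h=O(\Lambda(\sigma,g))$. If $\xi\le4$, then \eqref{eq:cost} is at most $6h$. If $\xi>4$, then $\rho\log\rho$ and $\rho\log g$ are both at most $\log\sigma$. In either case a $g$-round mark costs $O(\Lambda(\sigma,g))$ transitions below the top blocks.

The failure transitions number one per state $q$ and one per remaining block. It is therefore enough to count symbol transitions.

\subsection{Exact completion}

\begin{lemma}\label{lem:exact}
Every source $A$ of depth at most $k$, where $k\ge1$, has an equivalent backoff-complete automaton of size $O(|A|\min\{k,\Lambda(\sigma,k+2)\})$. If the failure weights of $A$ are positive, the topology of this automaton depends only on the topology of $A$.
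\end{lemma}
\begin{proof}
We start from the draft with the weights $b_e$ of \eqref{eq:ab} and finish with Lemma~\ref{lem:norm}.

For the first bound, add each listed symbol to every ancestor that lacks it. Use the value with which that ancestor already reads the symbol, or weight zero if it does not read it. The result is nested, no state reads a different weight, and the size is at most $(k+1)|A|$.

For the second bound we represent the failure forest by round intervals, in the manner of \cite{fk}. Working up from the leaves, define
\[
X_v=1+\sum_{u^+=v}T_u,\qquad T_v=X_v+2(d_v-1),
\]
where $d_v$ is the largest power of two at most $\max\{1,X_v/(k+1)\}$. Then $T_v\le X_v(1+\frac2{k+1})$. A failure path has at most $k+1$ states, so the sum of $T_v$ over the roots is at most $e^2|A|<8|A|$.

Now work downwards, giving the roots disjoint ranges of lengths $T_v$ in $[0,8|A|)$. A state $v$ rounds the endpoints of its range inwards to multiples of $d_v$. This yields an interval $I_v$ with $X_v\le|I_v|\le(2k+4)d_v$. The state takes the first point of $I_v$ as $z_v$, and gives disjoint ranges of lengths $T_u$ from the remainder to its children. Thus $I_v$ is $(2k+4)$-round, and $z_q\in I_v$ exactly when $v$ is an ancestor of $q$.

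Each $x$-transition $e$ at $v$ becomes an $x$-mark on $I_v$, with weight $b_e$ and the destination of $e$. The defaults have weight zero. Run \textsc{Block-Backoff} with the standard parameters for $g=2k+4$ and $U=\sigma$. By Lemma~\ref{lem:block}, each state of $A$ reads the same values as before. The root and the at most $8|A|/\sigma+1$ top blocks list $O(|A|)$ symbols in total. The other blocks list $O(|A|\Lambda(\sigma,k+2))$.
\end{proof}

In particular, every deterministic topology $A$ with failure transitions has a single backoff-complete replacement, of size $O(|A|\log\sigma)$, that represents every distribution obtained from positive weights on $A$. The second construction also has depth $h+2=O(\log\sigma)$. This replacement is an admissible target for the method of \cite{suresh}.\footnote{Exactness requires some zero weights, since with positive weights all states in one tree of a backoff-complete automaton have the same support. Replacing the zero draft weights by a small positive number changes each non-zero probability at a state of $A$ by a factor arbitrarily close to $1$.}

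Combining the lemma with the spanning-tree idea of \cite{kumar} gives a way to find a topology when no good failure transitions are known.

\begin{corollary}\label{cor:mst}
Given a source with rational weights, an equivalent backoff-complete automaton of size $O(m^*\log\sigma)$ can be found in polynomial time. Here $m^*$ is the size of the smallest equivalent automaton, backoff-complete or not.
\end{corollary}
\begin{proof}
Expand the failure transitions, and discard transitions of weight zero and states that are never visited. Merge the states with the same future distribution by ordinary minimization, using (symbol, probability) pairs as labels. The \emph{row} of a state maps each symbol to its weight and merged destination, or to $\bot$ if the weight is zero. Define the distance between two rows as the least number of symbols on which they differ after the weights of one are multiplied by a positive constant. This is a pseudometric, and it is computed by trying each ratio of corresponding weights.

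An equivalent automaton of size $m^*$ has a state for every merged state. Take its failure forest, without the failure transitions of weight zero, and attach the roots to the all-$\bot$ row. This is a tree of length at most $m^*$ that contains all our rows; any destination that matches no merged state is recorded as a dummy. A minimum spanning tree on our rows and the all-$\bot$ row therefore has length at most $2m^*$. Directing it towards the all-$\bot$ row defines an equivalent automaton with at most $2m^*$ symbol transitions and $m^*$ failure transitions. Now apply Lemma~\ref{lem:exact}.
\end{proof}

\subsection{Approximate completion}

For a deep source, the intervals above are not round enough to improve on $\log\sigma$. When approximation is allowed we can round them further, provided that length on the line measures how often a transition is used. Since the weights can have any range, the states must first be split into groups in which that range is polynomial.

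\subsubsection{Layout}

Fix $1/\sigma\le\delta\le1/2$ and put $M=\sigma/\delta$. Let $c(q)$ be the expected number of prefixes of $w$ that lead to $q$, so that $\sum_qc(q)=\EE|w|$. Order the states by a depth-first traversal of the failure forest and omit those with $c(q)=0$. Cut the order into \emph{chunks} of $\sigma$ consecutive states, the last possibly shorter.

An \emph{item} is a symbol transition $e$ together with a maximal run of consecutive states in one chunk that read its label with $e$. The transition used for $x$ changes only where the subtree of a state listing $x$ begins or ends. The start of each chunk adds at most $\sigma$ items. So there are at most $2|A|+\sigma(|A|/\sigma+1)\le4|A|$ items.

Split each chunk into \emph{groups} according to $\lfloor\log_Ma_q\rfloor$. An item is \emph{kept} in a group $G$ if $a_qb_e\ge1/M$ for some state $q\in G$ of its run. Since $a_qb_e\le1$ throughout the run, an item is kept in at most two groups. At any state, the items that are not kept in its group have total probability at most $\sigma/M=\delta$.

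Fix a group $G$, write $c(G)=\sum_{q\in G}c(q)$, and define
\[
\nu(q)=a_q\big(c(q)+c(G)/|G|\big),\qquad \nu_G=\min_{q\in G}\nu(q).
\]
Starting from $0$, give the states of $G$, in order, consecutive \emph{segments} of lengths $2\lceil\nu(q)/\nu_G\rceil$. Let $z_q$ be the midpoint of the segment of $q$. Since $\nu(q)/\nu_G\le2\sigma M$, the total length is at most $U=8\sigma^4$. The states of $G$ in the run of a kept item occupy an interval $I$, and the intervals belonging to one symbol are disjoint. By \eqref{eq:ab},
\begin{equation}\label{eq:mass}
c(q)\,a_q\le\frac{\nu_G}{2}\,|\text{segment of }q|,\qquad\quad
\nu_G\sum_{\text{items kept in }G}b_e|I|\ \le\ 4\sum_{q\in G}\frac{\nu(q)}{a_q}=8\,c(G).
\end{equation}

We run \textsc{Block-Backoff} separately on each group, with one shared root at which every default weight is $1$. Within $G$, an item has the \emph{scaled weight} $b_eM\max_{v\in G}a_v$. At a state $q\in G$ of its run, this equals $\lambda_q\,p_A(x|q)$, where
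\[
\lambda_q=M\max_{v\in G}a_v/a_q\in[M,M^2].
\]
It remains to choose the marks. For small divergences we shrink the intervals, and for large divergences we enlarge them.

\subsubsection{Arbitrary source}

\begin{lemma}\label{lem:approx}
Let $A$ be a source with $\EE|w|^2\le\ell^2$, and let $0<\varepsilon\le1$. There is a backoff-complete automaton $B$ with $D(p_A\|p_B)\le\varepsilon$ and $|B|=O(|A|\Lambda(\sigma,2+\ell/\varepsilon))$.
\end{lemma}
\begin{proof}
Put $\delta=\varepsilon^2/(400\,\ell^3\log^2\sigma)$. By \eqref{eq:stable} it suffices to obtain size $O(|A|\Lambda(\sigma,2/\delta))$. If $\delta<1/\sigma$, Lemma~\ref{lem:exact} does this. Otherwise use the layout above.

For each kept item, round the endpoints of $I$ inwards to multiples of the largest power of two at most $\max\{1,\delta|I|\}$. This removes fewer than $\delta|I|$ points from each end and leaves a $(2/\delta)$-round interval. Make it a mark with the scaled weight and the destination of $e$. The default destination is the root, except for $\$$. With the standard parameters, each group lies in one top block. There are at most $8|A|$ marks, so Lemmas~\ref{lem:norm} and \ref{lem:block} give an automaton $B$ of the required size.

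Call a pair $(q,x)$ with $p_A(x|q)>0$ \emph{lost} if $q$ now reads $x$ with the default value. Then either its item was not kept, or $z_q$ was removed by the rounding. Since $z_q$ is a midpoint, the states removed from $I$ have segments of total length at most $4\delta|I|$. By \eqref{eq:mass}, the expected number of lost pairs used by $w$ is at most
\[
\delta\,\EE|w|+\sum_G\ \sum_{\text{items kept in }G}b_e\cdot\frac{\nu_G}{2}\cdot4\delta|I|\ \le\ 17\delta\ell .
\]

We have $Z(q)\le\lambda_q+\sigma\le(1+\delta)\lambda_q$. A pair that is not lost keeps its destination and has $p_B(x|q)\ge p_A(x|q)/(1+\delta)$. A lost pair has $p_B(x|q)\ge1/(2M^2)\ge1/(2\sigma^4)$. After a lost pair, $B$ stays at the root, where each symbol has probability $1/\sigma$. Hence
\[
\ln\frac{p_A(w)}{p_B(w)}\le\delta|w|+\mathbf 1_{\text{$w$ uses a lost pair}}\cdot|w|\ln(2\sigma^4).
\]
Take expectations, and use the Cauchy-Schwarz inequality and $\ln(2\sigma^4)\le4\log\sigma$. This gives $D(p_A\|p_B)\le\delta\ell+4\ell\sqrt{17\delta\ell}\,\log\sigma\le\varepsilon$.
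\end{proof}

\subsubsection{Bigram source}

In a bigram source, transitions with the same label have the same destination, so their weights can be added.

\begin{lemma}\label{lem:bigram}
For every bigram source $A$ and every power of two $\rho\ge2$, there is a backoff-complete automaton of size $O(|A|(1+\log\sigma/\log\rho))$ with perplexity ratio at most $50\rho$.
\end{lemma}
\begin{proof}
Use the layout with $\delta=1/\sigma$, and put $h=\lceil\log U/\log\rho\rceil$. For each kept item, take the least $j$ with $\rho^j\ge|I|$. Its \emph{cover} consists of the one or two blocks of length $\rho^j$ that meet $I$, and has length at most $2\rho|I|$.

Make one $x$-mark for each block used in the cover of an $x$-item. Its weight is $1$ plus the scaled weights of all $x$-items whose covers contain that block. Give all $x$-marks, and the default for $x$, the destination that $x$ has in $A$, or the root if that state was omitted. There are at most $16|A|$ marks, each on a block, so Lemma~\ref{lem:block} gives the size bound. It also shows that $q$ reads $x$ with weight $1$ plus the scaled weights of the $x$-items whose covers contain $z_q$.

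Let $Y(q)=a_q\sum b_e$, summed over the items of the group of $q$ whose covers contain $z_q$. Then $Z(q)=\sigma+\lambda_qY(q)\le\lambda_q(1+Y(q))$. A symbol whose item at $q$ was kept has weight at least $\lambda_qp_A(x|q)$. Any other symbol has weight at least $1\ge\lambda_qp_A(x|q)/M$, and these symbols have total probability at most $\delta$. Since $\delta\ln M\le1$,
\[
D\big(p_A(\cdot|q)\,\|\,p_B(\cdot|q)\big)\le1+\ln(1+Y(q)).
\]

Every segment lies inside $I$ or entirely to one side of it. So the segments whose midpoints lie in the cover have total length at most twice that of the cover, that is, at most $4\rho|I|$. By \eqref{eq:mass}, $\sum_{q\in G}c(q)Y(q)\le16\rho\,c(G)$. On strings from $A$ the two automata visit the same states. Equation~\eqref{eq:chain} and Jensen's inequality therefore give $D(p_A\|p_B)/\EE|w|\le1+\ln(1+16\rho)\le\ln(50\rho)$.
\end{proof}

\section{Tight bounds}\label{sec:tight}

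We now match the constructions with the lower bound. All implied constants are absolute, and $\ell/0=\infty$.

\begin{theorem}\label{thm:main}
Let $\sigma\ge2$, $1\le k\le\infty$, $\ell\ge6$ and $0\le\varepsilon\le1$. Put $\gamma=2+\min\{k,\ell/\varepsilon\}$. Then
\[
\Pi(\sigma,k,\ell,\varepsilon)=\Theta\big(\min\{k,\ \Lambda(\sigma,\gamma)\}\big).
\]
The lower bound is attained by bigram sources.
\end{theorem}
\begin{proof}
The upper bound is the better of Lemmas~\ref{lem:exact} and \ref{lem:approx}.

The source with a single transition shows that $\Pi\ge1$, so we may assume that $k\ge2$ and that $\sigma$ is large. We use $S(J,\beta,g,\theta)$ with $\theta=3/\ell$, so that $\EE|w|^2\le\ell^2$. In both cases below $n\le\sqrt\sigma$ and $J\le\log\sigma$, so the alphabet has at most $4nJ\le\sigma$ symbols. By Lemma~\ref{lem:source} the source has size at most $7nJ$ and depth at most $gJ$. The divergence hypothesis of Lemma~\ref{lem:lower} holds if
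\begin{equation}\label{eq:hyp}
\ell/\varepsilon\ge192\,g/\ln(1/\eta).
\end{equation}

Suppose first that $\gamma\le\log^2\sigma$, so that $\Lambda(\sigma,\gamma)=\Theta(\log\sigma/\log\log\sigma)$. Take $g=1$ and $\eta=e^{-32}$, which satisfy \eqref{eq:hyp}. Let $\beta$ be the least power of two at least $(\log\sigma)/\eta$. Let $J$ be the largest even integer at most $\min\{k,\log\sigma/(2\log\beta)\}$. The depth is at most $k$, and $\sqrt n\ge\beta\ge J/\eta$. Since $\kappa J/\eta\le\beta^2$, Lemma~\ref{lem:lower} gives
\[
\Pi\ge J/2016=\Omega(\min\{k,\ \log\sigma/\log\log\sigma\}).
\]

Suppose now that $\gamma>\log^2\sigma$. Take $\eta=1/2$, and let $g=\beta$ be the largest power of two at most $\min\{\gamma^{1/3},\sigma^{1/4}\}$. Let $J$ be the largest even integer at most $\log\sigma/(2\log\beta)$. Then $J\ge2$, $n\ge\sigma^{1/4}$ and $J=O(1+\log\sigma/\log\gamma)$. For large $\sigma$, the depth is at most $\beta J\le\gamma^{5/6}\le k$. Also $\sqrt n\ge2J$, and \eqref{eq:hyp} holds because $\ell/\varepsilon\ge\gamma-2$. Lemma~\ref{lem:lower} gives
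\[
\Pi\ge\frac{\log\sigma}{4032\,\log(4J)}=\Omega(\Lambda(\sigma,\gamma)).\qedhere
\]
\end{proof}

The second theorem describes what happens when the size budget is below this threshold.

\begin{theorem}\label{thm:ppl}
There are constants $C_0,c_0>0$ such that the following holds for large $\sigma$ and $C_0\le C\le c_0\log\sigma/\log\log\sigma$. In the worst case over bigram sources $A$ with at most $\sigma$ symbols, the best perplexity ratio of a backoff-complete automaton of size at most $C|A|$ is $\sigma^{\Theta(1/C)}$.
\end{theorem}
\begin{proof}
Let $K$ be the constant in the size bound of Lemma~\ref{lem:bigram}, and take $C_0=\max\{1,2K\}$. Choosing $\log\rho=\lceil2K\log\sigma/C\rceil$ gives size at most $C|A|$ and perplexity ratio at most $50\rho=\sigma^{O(1/C)}$.

For the lower bound, let $J$ be the least even integer greater than $2016\,C$, and let $\beta$ be the largest power of two at most $\sigma^{1/(2J)}$. If $c_0$ is small enough, then $J\le\log\sigma$ and $\beta\ge J^2$. The source $S(J,\beta,1,1/2)$ has at most $\sigma$ symbols, size at most $7nJ$ and $\EE|w|=3$.

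Put $\eta=J/\beta\le\beta^{-1/2}$. Then $\sqrt n\ge J/\eta$, and the conclusion of Lemma~\ref{lem:lower} reads $|B|/(7nJ)\ge J/2016>C$. An automaton within the size budget must therefore have divergence greater than $\ln(1/\eta)/32\ge(\ln\beta)/64$. Its perplexity ratio is at least $\beta^{1/192}=\sigma^{\Omega(1/C)}$.
\end{proof}

\section{Summary and discussion}\label{sec:sum}

We have determined, up to constant factors, the worst-case cost of restricting a deterministic WFA with failure transitions to be backoff-complete. The restriction is mild in that any topology can be replaced by a backoff-complete one that is larger by a factor $O(\log\sigma)$, whatever its number of states. It cannot be made free by changing the states or by approximating. Even for bigram sources, a target only a constant factor larger than the source can have a perplexity that is worse by a power of the vocabulary size.

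The results are asymptotic. We have not optimized the constants or run experiments, and for shallow topologies such as low-order $n$-gram models, copying remains the natural construction. Two questions remain open. One is the tradeoff for $\varepsilon>1$ when the source is not a bigram model, where a wrong destination can affect the rest of the string. The other is whether the smallest backoff-complete automaton for a given source can be approximated in polynomial time within a factor better than the $O(\log\sigma)$ of Corollary~\ref{cor:mst}.

\end{document}
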